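# THE SEARCH DIMENSION: LABEL COST OF CERTIFIED CORPUS DECISIONS WITH GUIDED ACQUISITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap proxies can shorten a certified decision about a corpus, but the rule that combines them must be learned from paid labels. We determine the cost of this learning, for every family of binary combination rules, when the procedure may choose which items to label. The answer is governed by a combinatorial parameter $\kappa$, the *search dimension*. Suppose the best rule errs on a fraction $\nu$ of the corpus, the decision margin is $d$, and the error tolerance is $e^{-L}$. For all sufficiently small $d$, the optimal expected number of labels is $\Theta\big(\nu L/d^2+\sqrt{L(L+\kappa)}/d\big)$, with universal constants. Uniform acquisition pays at least the same expression with the VC dimension in place of $\kappa$, and the VC dimension can be arbitrarily larger. A scale-sensitive parameter characterizes the cost at every margin up to logarithmic factors. It also characterizes the worst-case label complexity of pool-based active learning, which the VC dimension and star number do not determine.

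## 1 INTRODUCTION

Many conclusions about a collection of records reduce to whether the fraction of positive judgments exceeds a threshold. Reference judgments are expensive, while retrieval scores, metadata and small-model outputs are available for every record. Prediction-powered inference uses such proxies without trusting them (Angelopoulos et al., 2023).

Foveal Search (Anonymous, n.d.) makes the cost of learning explicit in this setting. It fits a linear proxy combination on uniformly acquired labels and bounds the expected cost of the resulting decision. That work leaves proxy-guided acquisition open. Its question therefore has a more general form: when any items may be labeled and any family of combinations may be fitted, how many labels does a certified decision require?

We answer this question with upper and lower bounds. A guided procedure can cheaply resolve uncertainty when it knows where to look. It cannot cheaply find one exceptional item among many interchangeable candidates. The search dimension counts how many such searches a family can pose at once, and at small margins this count determines the cost of learning (Theorem 2). For linear rules with category-specific offsets, it shows that continuous proxies must be paid for, while categorical proxies are free to leading order.

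At a given margin, searches among a moderate number of candidates matter too. We measure them by a sparse version of shattering and obtain a formula that holds at all margins, including for families of infinite VC dimension (Theorem 3).

These results concern labels in the worst case over proxy tables. We do not claim that our learner is computationally efficient, and we have not optimized constants.

## 2 PROBLEM FORMULATION

A corpus has items $i\in[N]$ with known proxy values $z_i\in\mathcal Z$ and unknown labels $y_i\in\{0,1\}$. Given $\tau\in(0,1)$, the target is $\mathbf 1\{\mu>\tau\}$, where $\mu=N^{-1}\sum_i y_i$. A procedure verifies $T$ items, chosen adaptively, and returns a verdict. It is *$\delta$-correct* if its error probability is at most $\delta$ for **every** $y\in\{0,1\}^N$.

Let $\mathcal H$ be a nonempty family of rules $h:\mathcal Z\to\{0,1\}$, which we also view as labelings of the items. Write $\operatorname{dist}$ for the fraction of items on which two labelings differ, and put
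$$\operatorname{err}(f)=\operatorname{dist}(f,y),\qquad \nu(y)=\min_{h\in\mathcal H}\operatorname{err}(h).$$
Rounding a real-valued fit with mean squared residual $\sigma^2$ gives a rule with error at most $4\sigma^2$.

Call $y$ *admissible* if $|\mu-\tau|\ge d$ and $\nu(y)\le\nu$. The optimal label cost is
$$Q(d,\nu,\delta)=\sup_{N,\,z,\,\tau}\ \ \inf_{\delta\text{-correct procedures}}\ \ \sup_{y\text{ admissible}}\mathbb E[T].\tag{1}$$
Define $Q^{\rm unif}$ in the same way for procedures that draw each item uniformly from those not yet verified. Throughout, $0<d\le1/12$, $0\le\nu\le1/2$, $0<\delta\le1/20$ and $L=\log(1/\delta)$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1 (Search dimension).** A *$(k,s)$-constellation* consists of points $x_{ab}\in\mathcal Z$ and default labels $u_{ab}$, for $a\in[k]$ and $b\in[s]$, with the following property. For every $(b_1,\dots,b_k)\in[s]^k$, some $h\in\mathcal H$ satisfies
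$$h(x_{ab})\ne u_{ab}\iff b=b_a .$$
The *search dimension* $\kappa$ is the supremum of the $k\ge0$ for which $(k,s)$-constellations exist for every $s$.

Each of the $k$ rows thus hides one flipped label in an arbitrary position. A $(k,2)$-constellation shatters $k$ points, and $ks$ shattered points form a $(k,s)$-constellation. Hence $\kappa\le\mathrm{VC}(\mathcal H)$, and the two are finite together.

**Definition 2 (Sparse shattering).** Let $0<p\le1/2$. A sequence $x_1,\dots,x_M\in\mathcal Z$ is *$p$-shattered* if, for some default labels, flipping each default independently with probability $p$ produces a pattern of $\mathcal H$ with probability at least $e^{-pM/1000}$. Let $S(p)$ be the supremum of such $M$, and set
$$\Lambda(d)=\sup_{0<p\le1/2}\min\{S(p),\ p/d^2\}.\tag{2}$$

The minimum in (2) compares two ways of handling flips of rate $p$: search all $S(p)$ positions, or treat the flips as noise.

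## 3 GUIDED VERIFICATION

The procedure alternates between learning a predictor and checking it on a uniform sample. Guidance enters only through the first step.

### 3.1 Learning Proxy Combinations

Fix the table and a budget $n$. A learner verifies at most $n$ items and outputs $f\in\{0,1\}^N$. Let $\mathcal L_n$ be a randomized learner attaining
$$\varepsilon_n=\min_{\text{learners}}\ \max_y\ \{\mathbb E\operatorname{err}(f)-K\nu(y)\},\tag{3}$$
where $K\ge6$ is the universal constant fixed in Appendix C. The value $\varepsilon_n$ is nonnegative and nonincreasing in $n$.

The game (3) is finite. By the minimax theorem, $\varepsilon_n\le\varepsilon$ whenever each prior on $y$ admits a learner with $\mathbb E\operatorname{err}(f)\le K\,\mathbb E\nu(y)+\varepsilon$. Our analysis can therefore guide acquisition by posterior uncertainty, although no prior is assumed for the corpus.

### 3.2 Constructing Decision Evidence

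**Algorithm 1.** The inputs are the table, $\mathcal H$, $\tau$, $\delta$ and an integer starting budget $n_1\ge2$. For $t=1,2,\dots$:

1. Set $n=n_t=2^{t-1}n_1$ and $\ell_t=\log(4t(t+1)/\delta)$. If $n\ge N$, verify all items and return the exact verdict.
2. Run $\mathcal L_n$ with fresh randomness to obtain $f$.
3. Draw $I_1,\dots,I_n$ independently and uniformly from $[N]$. Compute the mean $\bar D$ and unbiased sample variance $\hat V$ of $D_j=y_{I_j}-f(I_j)+N^{-1}\sum_i f(i)$.
4. Set $r=\sqrt{2\hat V\ell_t/n}+10\ell_t/n$. Return $1$ if $\bar D-r>\tau$, and return $0$ if $\bar D+r\le\tau$.

## 4 THEORETICAL ANALYSIS

We first reduce the cost of a decision to the learning error $\varepsilon_n$. We then bound that error and show that the resulting costs are optimal. Proofs appear in Appendices A–D.

### 4.1 Decision Correctness

**Proposition 1 (Validity and stopping).** *Algorithm 1 is $\delta$-correct. If $|\mu-\tau|\ge d$ and some round $t$ satisfies*
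$$n_t\ge400\,(K\nu(y)+\varepsilon_{n_t}+d)\,\ell_t/d^2,\tag{4}$$
*then $\mathbb E[T]\le6n_t$.*

### 4.2 Learning Error under Guided Acquisition

**Theorem 1 (Guided learning).** *The following bounds hold for every proxy table.*

*(a) If $\kappa<\infty$, then $\varepsilon_n\le(2\kappa+1)/n$ for all $n\ge n_0(\mathcal H)$.*

*(b) Let $0<\varepsilon<1/4$, and let $M$ be an integer with $S(p)<M$ for all $p\in[\varepsilon,1/2]$. Then $\varepsilon_n\le2\varepsilon$ for all $n\ge CM\log^5(1/\varepsilon)$.*

Part (a) replaces the VC dimension in the passive learning rate by $\kappa$. Its proof shows that if more than $\kappa$ confident predictions fail with appreciable probability, the failures can be assembled into a forbidden constellation.

### 4.3 Optimal Cost at Small Margins

**Theorem 2 (The search dimension determines the cost).** *If $\kappa<\infty$, there is $d_0(\mathcal H)>0$ such that for all $d\le d_0(\mathcal H)$ and all $\nu,\delta$,*
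$$\boxed{Q(d,\nu,\delta)=\Theta\!\left(\frac{\nu L}{d^2}+\frac{\sqrt{L(L+\kappa)}}{d}\right).}\tag{5}$$
*The implied constants are universal.*

The lower bound covers every adaptive procedure, including those that use each label for both learning and evidence. A family with a single rule has $\kappa=0$, so the additional price of learning is at most of order $\sqrt{\kappa L}/d$. Uniform acquisition obeys a different bound.

**Proposition 2 (Uniform acquisition).** *If $\mathcal H$ shatters $v\ge1$ points and $d\le1/(4\sqrt v)$, then*
$$Q^{\rm unif}(d,\nu,\delta)\ge c\left(\frac{\nu L}{d^2}+\frac{\sqrt{L(L+v)}}{d}\right).$$

### 4.4 Optimal Cost at Every Margin

The threshold $d_0(\mathcal H)$ supplied by our proof can be very small. The next result has no such restriction.

**Theorem 3 (All margins).** *For every family $\mathcal H$ and all $d,\nu,\delta$,*
$$\boxed{c\left(\frac{(\nu+d)L}{d^2}+\frac{\Lambda(d)}{\log^2(1/d)}\right)\le Q(d,\nu,\delta)\le C\left(\frac{(\nu+d)L}{d^2}+\Lambda(d)\big(L+\log^5(1/d)\big)\right).}\tag{6}$$

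In both theorems, Algorithm 1 uses $d$ and $\nu$ only to choose $n_1$. With $n_1=2$ it needs neither, and the upper bounds hold with $L$ replaced by $L+\log\log(1/d)$.

The same quantities govern learning itself. Let $n^*(\varepsilon)$ be the least budget with which, on every table, some learner achieves $\mathbb E\operatorname{err}(f)\le\varepsilon$ whenever $\nu(y)=0$. Put $S^*(\varepsilon)=\sup_{\varepsilon\le p\le1/2}S(p)$.

**Corollary 1 (Pool-based active learning).** *For $0<\varepsilon\le1/10$,*
$$\tfrac12S^*(5\varepsilon)\le n^*(\varepsilon)\le C\,(S^*(\varepsilon/2)+1)\log^5(1/\varepsilon).$$

## 5 APPLICATION TO LINEAR COMBINATIONS

Suppose each item has $m\ge1$ continuous proxies $z\in[0,1]^m$ and a category $\gamma\in[g]$. The category may encode the joint values of any finite collection of discrete proxies. Let $\mathcal H$ consist of the rules $\mathbf 1\{\beta^\top z\ge t_\gamma\}$, with arbitrary weights $\beta$ and category offsets $t_\gamma$.

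**Corollary 2 (Continuous and categorical proxies).** *This family satisfies*
$$\lfloor m/2\rfloor\le\kappa\le m,\qquad \mathrm{VC}(\mathcal H)\ge g,\qquad \Lambda(d)\le C\,(g+\sqrt m/d)\log(1/d).$$

Appendix E gives the proof. For fixed $\delta$, $\nu=0$ and small $d$, the optimal cost is $\Theta(\sqrt m/d)$ whatever the value of $g$. No acquisition rule removes the dependence on the continuous proxies.

The categories cost at least $c\sqrt g/d$ under uniform acquisition. With guidance they add only $g$ labels, up to logarithmic factors. For example, with $m$ fixed and $g=\lfloor1/d\rfloor$, guidance lowers the cost from $\Omega(d^{-3/2})$ to $\tilde O(d^{-1})$.

This family also shows why a new parameter is needed. For $m=2$ it has infinite star number and VC dimension of order $g$. So does the family of all sets of at most $g$ points in an infinite domain, which has $\kappa=g$. For fixed $\delta$ and $\nu=0$, their small-margin costs differ by a factor of order $\sqrt g$.

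## 6 RELATED WORK

**Prediction-assisted decisions.** Our formulation follows Foveal Search, and the residual correction in Algorithm 1 is standard (Angelopoulos et al., 2023). Mani et al. (2025) quantify the finite-sample cost of tuning a proxy coefficient. Blanchet et al. (2023) study minimax rates for learned control variates over smoothness classes. Zrnic and Candès (2024), Ma and Candès (2026) and Wu et al. (2026) guide acquisition to reduce variance. Zhou et al. (2026) optimize labeling designs for sequential decisions and prove change-of-measure lower bounds. Our bounds instead identify the cost of learning an arbitrary family, optimized over all procedures.

**Active learning.** A constellation with one row is essentially a star in the sense of Hanneke and Yang (2015). For star number $\mathfrak s$ and VC dimension $v$, they place realizable label complexity between $\min\{\mathfrak s,1/\varepsilon\}+v$ and $\min\{\mathfrak s,v/\varepsilon\}$, up to logarithms. Corollary 1 locates each family within this gap, in the pool formulation. Price and Zhou (2023) give an agnostic learner that competes with the optimal one up to a factor logarithmic in the size of the family.

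**Proof techniques.** Constellations are a finite analogue of the patterns defining dp-rank in model theory (Kaplan et al., 2013). Lemma 1 adapts the hypergraph argument of Erdős (1964). Querying by posterior disagreement goes back to query by committee (Freund et al., 1997). Lemma 2 uses the conditioning argument of Raghavendra and Tan (2012). The subspace argument in Appendix D.3 is modeled on the Gap-Hamming lower bound of Sherstov (2012).

## 7 CONCLUSION

With guided acquisition, the price of learning a proxy combination is set by the number of simultaneous searches the family can pose. The search dimension gives the cost up to constants at small margins, and sparse shattering gives it up to logarithms at all margins. Narrowing the logarithmic gap in (6) and finding efficient learners remain open.

## AI USE STATEMENT

An AI system wrote this manuscript. The proofs have not been independently verified.

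## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Foveal Search: Learning proxy combinations for certified corpus decisions. Research manuscript, n.d.

J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? arXiv:2305.16527, 2023.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 1964.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

I. Kaplan, A. Onshuus, and A. Usvyatsov. Additivity of the dp-rank. *Trans. AMS*, 365, 2013.

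N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

V. L. Ma and E. J. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

P. Mani, P. Xu, Z. C. Lipton, and M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

A. A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing*, 8, 2012.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

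S. Wu, Y. Nair, A. Maechler, and E. J. Candès. Pro-active inference. arXiv:2610.34681, 2026.

D. Zhou, J. Xie, and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

## APPENDIX A: VALIDITY AND UPPER BOUNDS

The appendices use the following standard facts, where $\operatorname{kl}$ is the Bernoulli divergence:
$$(\sqrt a-\sqrt b)^2\le\operatorname{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \mathrm{KL}(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2.\tag{7}$$
If $P(A)=1$, then $P'(A)\ge e^{-\mathrm{KL}(P\|P')}$. Binary entropy satisfies $\operatorname{ent}(x)\le x\log(e/x)$, and $\operatorname{ent}(x)\ge x$ for $x\le1/2$.

**Proof of Proposition 1.** Given $f$, the $D_j$ are i.i.d. with mean $\mu$ and variance at most $\operatorname{err}(f)$, and they lie in an interval of length 2. For such variables, the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) gives
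$$|\bar D-\mu|\le\sqrt{2\hat V\ell/n}+\frac{14\ell}{3(n-1)}$$
with probability at least $1-4e^{-\ell}$. Round $t$ therefore errs with probability at most $\delta/(t(t+1))$, and these probabilities sum to $\delta$.

Suppose (4) holds, and put $\bar e=K\nu(y)+\varepsilon_n$. By Jensen's inequality,
$$\mathbb E[\,|\bar D-\mu|+r\,]\le3\sqrt{\bar e\,\ell_t/n}+10\ell_t/n\le d/4 .$$
By Markov's inequality, the round stops with probability at least $3/4$. Condition (4) persists in later rounds because $\ell_{t+1}\le2\ell_t$. Each round costs at most twice its budget, so
$$\mathbb E[T]\le2n_t+\sum_{j\ge0}2^{j+1}n_t4^{-j}=6n_t.\qquad∎$$

**Upper bounds in Theorems 2 and 3.** For (5), take $n_1=\lceil C((\nu+d)L/d^2+\sqrt{\kappa L}/d)\rceil$. This exceeds $n_0(\mathcal H)$ for small $d$, and Theorem 1(a) gives (4) at $t=1$.

For (6), put $\varepsilon=d+2\Lambda(d)d^2$. If $\varepsilon\ge1/4$, then $\varepsilon_n\le1\le4\varepsilon$. Otherwise each $p\ge\varepsilon$ has $p/d^2>\Lambda(d)$, so $S(p)\le\Lambda(d)$. Theorem 1(b) then applies with $M=\lfloor\Lambda(d)\rfloor+1$. In either case, (4) holds at $t=1$ with
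$$n_1=\big\lceil C\big((\nu+\varepsilon)L/d^2+(\Lambda(d)+1)\log^5(1/d)\big)\big\rceil.$$
Since $\log^5(1/d)\le C/d$, this proves the bound.

If $n_1=2$, condition (4) first holds at some $t=O(\log(L/d))$, where $\ell_t=O(L+\log\log(1/d))$. The same calculations apply with this value in place of $L$. ∎

## APPENDIX B: PROOF OF THEOREM 1(a)

Put $j=\kappa+1$ and choose $s$ such that no $(j,s)$-constellation exists. Asymptotic notation in this appendix depends only on $j$ and $s$.

**Lemma 1.** *Fix $u\in\{0,1\}^N$ and $\rho>0$. Let $\mathcal E\subseteq[N]^j$ consist of the tuples for which some $h\in\mathcal H$ with $\operatorname{dist}(h,u)\le\rho$ differs from $u$ at every entry. Then*
$$|\mathcal E|/N^j\le(js^{j+1}\rho)^{1/s^j}.$$

*Proof.* Fix a witness $h$ for each tuple in $\mathcal E$. Draw a $j\times s$ array of independent uniform items. A *transversal* takes one entry from each row.

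All $s^j$ transversals lie in $\mathcal E$ with probability at least $(|\mathcal E|/N^j)^{s^j}$. To see this, expand the rows one at a time from one entry to $s$ entries. Given the other rows, the new entries are independent. By Jensen's inequality, each expansion therefore leaves at least the $s$-th power of the previous probability.

Given a transversal in $\mathcal E$, its witness differs from $u$ at any specified other entry with probability at most $\rho$. The probability that this happens anywhere in the array is at most $s^j\cdot js\cdot\rho$. If the claimed bound failed, some array would have all its transversals in $\mathcal E$ and no such extra disagreement. That array would be a $(j,s)$-constellation. ∎

**The learner.** Let $R=\lfloor n/2\rfloor$, $\xi=1/(4(j+2)s^j)$ and $\eta=R^{\xi-1}$. The VC dimension $v$ is less than $js$. Haussler (1995) shows that a $\zeta$-separated subset of such a family has size at most $e(v+1)(2e/\zeta)^v$. Hence $\mathcal H$ contains an $R^{-2}$-net $\mathcal H_0$ on the corpus with $\log|\mathcal H_0|=O(\log R)$.

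Fix a prior on $y$. Let $h\in\mathcal H_0$ be nearest to $y$, and put
$$B=\{i:h(z_i)\ne y_i\},\qquad b=\mathbb E|B|/N\le\mathbb E\nu(y)+R^{-2}.$$
At each step, let $f(i)$ be the most probable label of item $i$ given the past, and let $q_i=\mathbb P(y_i\ne f(i)\mid\text{past})$. Put $U=\{i:q_i>\eta\}$. If
$$\sum_{i\in U}q_i>5\sum_{i\in U}\mathbb P(i\in B\mid\text{past}),\tag{8}$$
take a *guided step* by verifying a uniform item of $U$. Otherwise take a *uniform step* by verifying a uniform item of $[N]$. Let $f_t$ be the predictor just before the $t$-th uniform step. After $R$ uniform steps, output $f_t$ for a uniformly random $t\in[R]$.

**Guided steps are few.** Run the weighted majority algorithm over $\mathcal H_0$ on the guided queries. It makes at most $2.5(m^*+\log_2|\mathcal H_0|)$ mistakes whenever some expert makes $m^*$ mistakes (Littlestone and Warmuth, 1994).

Let $A$ be the expected sum, over guided steps, of $|U|^{-1}\sum_{i\in U}q_i$. It is finite because each guided step verifies a new item. No predictor has fewer than $A$ expected mistakes on these steps. By (8), the expert $h$ makes at most $A/5$ expected mistakes. Therefore $A\le5\log_2|\mathcal H_0|$.

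Each guided step contributes more than $\eta$ to the sum. The expected number of guided steps is thus $O(R^{1-\xi}\log R)$. This bound also holds conditionally from any intermediate state. Repeated use of Markov's inequality shows that more than $R$ guided steps occur with probability $o(1/R)$. Aborting in that event enforces the budget $n$ and adds $o(1/R)$ to the error. We may therefore analyze the process without aborting.

**Confident mistakes are few.** Call the $t$-th uniform step a *surprise* if its item $I_t$ has $q_{I_t}\le\eta$ and $y_{I_t}\ne f_t(I_t)$. Since (8) fails at this step,
$$\mathbb E\operatorname{err}(f_t)\le5b+\mathbb P(\text{surprise at }t)\le5b+\eta.\tag{9}$$
If $b\ge\eta$, this is at most $6b$ and we are done. Assume $b<\eta$, and let $Z$ count the surprises. We divide them into three kinds.

- Surprises with $I_t\in B$ number at most $bR$ in expectation.
- Surprises with $f_t(I_t)\ne f_1(I_t)$ number at most $12\eta^2R=o(1)$ in expectation, since (9) gives $\mathbb E\operatorname{dist}(f_t,f_1)\le12\eta$.
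- The remaining $Z'$ surprises occur at items where $h$ differs from $f_1$.

Apply Lemma 1 with $u=f_1$ and $\rho=R^{-1/2}$, conditionally on the history before the first uniform step. Given the past, a surprise at a specified item has probability at most $\eta/N$. Hence some $j$ surprises form a tuple of $\mathcal E$ with probability at most
$$(R\eta)^j\,|\mathcal E|/N^j=O\big(R^{\xi j-1/(2s^j)}\big).$$
Also $\mathbb E\operatorname{dist}(h,f_1)\le7\eta$, so $\operatorname{dist}(h,f_1)>\rho$ with probability at most $7R^{\xi-1/2}$. If $Z'\ge j$, one of these two events occurs. By the choice of $\xi$,
$$\mathbb P(Z'\ge j)=o(R^{-2\xi}).$$

The count $Z$ is stochastically dominated by a $\mathrm{Binomial}(R,\eta)$ variable, so $\mathbb EZ^2\le2R^{2\xi}$. Cauchy–Schwarz gives
$$\mathbb EZ'\le\kappa+\mathbb E[Z\,\mathbf 1\{Z'\ge j\}]=\kappa+o(1).$$
Averaging (9) over $t$ bounds the expected error by $6b+(\kappa+o(1))/R$. For large $n$ this is at most $6\,\mathbb E\nu(y)+(2\kappa+1)/n$. The minimax theorem completes the proof. ∎

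## APPENDIX C: PROOF OF THEOREM 1(b)

Put $\alpha=10^{-8}$, $K=4/\alpha$ and $\ell=\log(e/\varepsilon)$. Let $J=\lceil2\ell/\alpha\rceil$ and $n'=\lceil4JM\ell/\alpha\rceil=O(M\ell^2)$. The next lemma shows that sampling a region of nearly constant uncertainty must be informative about that region.

**Lemma 2.** *Let $U$ be a nonempty set of items with fixed default labels, and let $(y,h)$ be random with $h\in\mathcal H$. Let $Y_i$ and $G_i$ indicate that $y_i$ and $h(z_i)$, respectively, differ from the default. Suppose that $p\in[\varepsilon,1/2]$ and*
$$p\le\mathbb P(Y_i=1)\le(1+\alpha)p\quad(i\in U),\qquad |U|^{-1}\sum_{i\in U}\mathbb P(Y_i\ne G_i)\le\alpha p.$$
*Let $X,X_1,\dots,X_{n'}$ be independent uniform items of $U$. If $S(p)<M$, then*
$$I(Y_X;\,Y_{X_1},\dots,Y_{X_{n'}}\mid X,X_1,\dots,X_{n'})>\alpha p.$$

*Proof.* Suppose the information is at most $\alpha p$. We construct $M$ points that are $p$-shattered. Draw a second independent uniform sequence $X'_1,X'_2,\dots$ from $U$. All entropies and informations below are conditional on all sampled positions.

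*Step 1: conditioning makes $G$ nearly independent.* Let
$$e_t=H(G_{X'_{t+1}}\mid G_{X'_1},\dots,G_{X'_t}).$$
This sequence is nonincreasing. The average of $\mathbb P(G_i=1)$ is at most $2p$, so $e_0\le2p\ell$. Hence some $t\in\{0,2M,\dots,2(J-1)M\}$ satisfies $e_t-e_{t+2M}\le\alpha p$.

Let $W$ record the first $t$ positions $X'_a$ and their $G$-values. Call the next $2M$ positions the *block*. The total correlation of a random vector is the sum of its marginal entropies minus its joint entropy. Given $W$, the expected total correlation of $G$ on the block is
$$\sum_{a=0}^{2M-1}(e_t-e_{t+a})\le2\alpha pM.\tag{10}$$

*Step 2: this conditioning barely changes the marginals.* For each $a\le n'$,
$$I(Y_{X_a};W)\le I(Y_{X_a};Y_{X_1},\dots,Y_{X_{a-1}})+I(Y_{X_a};W\mid Y_{X_1},\dots,Y_{X_{a-1}}).$$
The first term on the right is at most $\alpha p$ by assumption. The second terms sum to at most $H(W)\le te_0\le4JMp\ell\le\alpha pn'$. Summing over $a$ gives $I(Y_X;W)\le2\alpha p$.

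This information is the average divergence between $\mathbb P(Y_i=1\mid W)$ and $\mathbb P(Y_i=1)$. By (7) and Cauchy–Schwarz, their average absolute difference is at most $\sqrt{2\alpha p\cdot8p}=4\sqrt\alpha\,p$. With $g_i=\mathbb P(G_i=1\mid W)$, the two hypotheses now give
$$\mathbb E|g_X-p|\le(2\alpha+4\sqrt\alpha)\,p\le6\sqrt\alpha\,p.$$

*Step 3: selecting the points.* Call a block position $i$ *good* if $|g_i-p|\le p/100$. By two applications of Markov's inequality, at least $M$ positions are good with probability at least $1-1200\sqrt\alpha>1/2$. By (10), the total correlation is at most $4\alpha pM$ with probability at least $1/2$.

Fix $W$ and block positions for which both events hold. Let $P$ be the conditional law of $G$ on $M$ good positions. Total correlation does not increase on passing to a subvector, so
$$\mathrm{KL}\big(P\,\|\,\mathrm{Ber}(p)^{M}\big)\le4\alpha pM+\sum_i\operatorname{kl}(g_i,p)\le(4\alpha+2\cdot10^{-4})\,pM\le pM/1000.$$
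The law $P$ is supported on flip patterns of $\mathcal H$. These patterns therefore have product probability at least $e^{-pM/1000}$, contradicting $S(p)<M$. ∎

**The learner.** Fix a prior. Let $h\in\mathcal H$ be nearest to $y$, let $B$ be its error set, and put $\bar\nu=\mathbb E\nu(y)$. The learner proceeds in stages.

At the start of a stage, define $f$ and $q_i$ as in Appendix B. Partition the items with $q_i\ge\varepsilon$ into $O(\ell)$ levels
$$U_p=\{i:p\le q_i<(1+\alpha)p\},\qquad p\in\{\varepsilon,\ (1+\alpha)\varepsilon,\ (1+\alpha)^2\varepsilon,\dots\}.$$
Verify $n'$ independent uniform items from each nonempty level.

Call $U_p$ *clean* if the average of $\mathbb P(i\in B\mid\text{past})$ over it is at most $\alpha p$. On a clean level, apply Lemma 2 to the current posterior, with defaults $f$. The stage lowers the expected sum of marginal entropies on that level by at least
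$$\alpha p|U_p|\ge\frac\alpha2\sum_{i\in U_p}q_i.$$
On any other level, $\sum_{i\in U_p}q_i\le(2/\alpha)\sum_{i\in U_p}\mathbb P(i\in B\mid\text{past})$. No expected marginal entropy increases.

At the start of stage $t$, let $x_t=\mathbb E\operatorname{err}(f)$ and $\Phi_t=\mathbb E\,N^{-1}\sum_i\operatorname{ent}(q_i)$. We have shown that
$$\Phi_t-\Phi_{t+1}\ge\frac\alpha2\left(x_t-\varepsilon-\frac{2\bar\nu}\alpha\right).$$
While $x_t>2\varepsilon+K\bar\nu$, the right side is at least $\alpha x_t/4$. In that range we also have $\varepsilon<x_t\le\Phi_t\le\operatorname{ent}(x_t)\le\ell x_t$. Thus
$$\Phi_{t+1}\le\left(1-\frac{\alpha}{4\ell}\right)\Phi_t.$$

Since $\Phi_1\le1$, this can continue for only $O(\ell^2)$ stages. The errors $x_t$ are nonincreasing, so after that many stages $x_t\le2\varepsilon+K\bar\nu$. The learner uses $O(\ell^3n')=O(M\ell^5)$ labels, and the minimax theorem completes the proof. ∎

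## APPENDIX D: LOWER BOUNDS

### D.1 Comparing Two Priors

**Lemma 3.** *Fix a table and a threshold. Under a prior $P_1$, suppose $y$ is admissible and has a specified verdict with probability at least $1-\delta$. Under $P_0$, suppose it has the opposite verdict with probability at least $1-\delta$. Let a $\delta$-correct procedure have expected cost at most $q$ on admissible inputs. If each of its first $4q$ queries has conditional divergence at most $\omega$ from $P_1$ to $P_0$, then $q\ge L/(28\omega)$.*

*Proof.* Consider the event that the procedure returns the specified verdict within $4q$ queries. Its probability is at least $3/4-2\delta\ge1/2$ under $P_1$ and at most $2\delta$ under $P_0$. The chain rule and (7) give
$$4q\omega\ge\tfrac12\log\frac1{8\delta}\ge L/7.\qquad∎$$

The constructions below place $\mu$ strictly above or strictly below $\tau$. They therefore remain valid when the labels $0$ and $1$ are exchanged and $\tau$ is replaced by $1-\tau$.

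Take many items with the same proxy value, at which some rule predicts $0$. Let the labels be i.i.d. $\mathrm{Ber}(\nu/2)$ under $P_1$ and i.i.d. $\mathrm{Ber}(\nu/2+3d)$ under $P_0$. Set $\tau=\nu/2+2d$. For large $N$, Lemma 3 applies with $\omega\le36d^2/(\nu+6d)$. Hence
$$Q(d,\nu,\delta)\ge c\,(\nu+d)L/d^2.\tag{11}$$

### D.2 Lower Bounds in Theorem 2 and Proposition 2

**Guided acquisition.** Put $j=\lceil\kappa/2\rceil$. By (11), we may assume $j\ge144L$. For $d\le1/\sqrt\kappa$, set $s=\lfloor\sqrt{L/j}/d\rfloor\ge1$.

Take a $(\kappa,2s+1)$-constellation. Each row contains $s$ points with a common default label, and at least $j$ rows share that label, say $0$. Use these $js$ points as the corpus. Every labeling with at most one positive item per row has $\nu(y)=0$, because a row's flip may be placed on an omitted point.

Activate each row independently with probability $\theta$, and put a positive label at a uniform position in each active row. Let $\Delta=3\sqrt{L/j}\le1/4$. Use $\theta=1/2$ for $P_1$ and $\theta=1/2-\Delta$ for $P_0$, and set
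$$\tau=\frac{j/2-2\sqrt{jL}}{js}.$$
By Hoeffding's inequality, $\mu\ge\tau+d$ under $P_1$ and $\mu<\tau$ under $P_0$, each with probability at least $1-\delta$.

If a row has shown $t<s$ zeros and no positive label, its next query is positive with probability $\theta/(s-\theta t)$. For $\theta\in[1/4,1/2]$, this lies in $[1/(4s),1/2]$ and has derivative at most $4/s$ in $\theta$. Queries to a row whose positive label has been found have zero divergence. By (7), we may take $\omega=128\Delta^2/s$. Lemma 3 gives
$$Q\ge cjs\ge c\sqrt{\kappa L}/d.$$
Together with (11), this proves the lower bound in (5).

**Uniform acquisition.** Put $j=v-1$, and again assume $j\ge144L$. Choose a rational $\lambda$ between $d/\sqrt{jL}$ and $2d/\sqrt{jL}$, so that $j\lambda\le1/2$. Replicate each of $j$ shattered points to occupy a fraction $\lambda$ of a very large corpus. Fill the remainder with the last shattered point, labeled $0$.

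Label the $j$ points independently with $\mathrm{Ber}(\theta)$, using the same two values of $\theta$. Set $\tau=\lambda(j/2-2\sqrt{jL})$. The margin conditions hold as before.

Each of the first $N/2$ uniform queries meets one of the $j$ points with probability at most $2j\lambda$. Its conditional divergence is thus at most $Cj\lambda\Delta^2\le C\lambda L$. Either the procedure's cost exceeds $N/8$, or Lemma 3 applies. For large $N$, both cases give $Q^{\rm unif}\ge c/\lambda\ge c\sqrt{vL}/d$. Combining this with (11) proves Proposition 2. ∎

### D.3 Lower Bound in Theorem 3

The patterns on a sparsely shattered sequence may all have the same mean. We therefore assign multiplicities to the points, and show that a single choice of multiplicities defeats every short sequence of queries.

**Lemma 4.** *If $M$ points are $p$-shattered and $M'\le M$, then some $M'$ of them are $p$-shattered.*

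*Proof.* Let $P^0=\mathrm{Ber}(p)^M$, and let $P$ be $P^0$ conditioned on producing a pattern of $\mathcal H$. Then
$$\mathrm{KL}(P\|P^0)\le pM/1000.\tag{12}$$
By Han's inequality, the average entropy of an $M'$-coordinate marginal of $P$ is at least $(M'/M)H(P)$. Cross-entropy against $P^0$ is additive over coordinates. Some marginal therefore has divergence at most $pM'/1000$, and it is supported on flip patterns of $\mathcal H$. ∎

**Lemma 5.** *Let $X$ have i.i.d. $\mathrm{Ber}(p)$ coordinates with $p\le1/2$. Let $\Pi$ be an orthogonal projection of rank $\rho$, with $p\rho\ge512$. For every vector $a$,*
$$\mathbb P\big(\|\Pi(X-a)\|^2\le p\rho/32\big)\le4e^{-p\rho/32}.$$

*Proof.* Talagrand's (1995) inequality states that a convex 1-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies
$$\mathbb P(|F-\operatorname{med}F|\ge t)\le4e^{-t^2/4}.$$
Apply it to $F=\|\Pi(X-a)\|$. Integration gives $\operatorname{med}F\ge(\mathbb EF^2)^{1/2}-4$. Since $\mathbb EF^2\ge p\rho/2\ge256$, the median is at least $\frac34\sqrt{p\rho/2}$. Take $t=\frac12\sqrt{p\rho/2}$. ∎

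**Proof of the lower bound.** Assume $\Lambda(d)>0$ and write $Q=Q(d,\nu,\delta)$. Choose $p$ with $\min\{S(p),p/d^2\}\ge\Lambda(d)/2$, and put
$$M=\lfloor2^{-20}\min\{S(p),p/d^2\}\rfloor,\qquad k=pM\ge2^{20}M^2d^2.$$
If $k<2048$, then $\Lambda(d)\le C/d$ and (11) suffices. Otherwise $M\ge4096$. By Lemma 4, choose $M$ points that are $p$-shattered, and draw their flips from the prior $P$ of (12).

For $w\in\{1,2\}^M$, form the corpus with $w_i$ copies of point $i$, and let $\mu_w$ be its mean. Every labeling drawn from $P$ has $\nu(y)=0$.

*From decisions to estimates.* For each $w$ and $\tau$, take a $\delta$-correct procedure of cost at most $2Q$ and truncate it at $8Q$ queries. It is correct with probability at least $0.7$ whenever $|\mu_w-\tau|\ge d$.

Perform $\lceil\log_2(1/d)\rceil$ steps of bisection on $\tau$, each by a majority vote of $C\log(1/d)$ runs. With probability at least $1-d^2$, every step with margin at least $d$ is answered correctly. The final midpoint is then within $3d/2$ of $\mu_w$. This gives an estimator with mean squared error at most $4d^2$, using at most $n=CQ\log^2(1/d)$ queries.

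Fix its randomness so that the error bound still holds under $P$. The result is a decision tree whose leaves are partial assignments $\pi$ of at most $n$ coordinates. Call a partial assignment of positive probability *light* if
$$\mathrm{KL}\big(P(\cdot\mid\pi)\,\|\,P^0(\cdot\mid\pi)\big)\le3k/1000.$$
By (12) and the chain rule, this divergence averages at most $k/1000$ over the leaves. Markov's inequality now shows that
$$\text{for every }w,\text{ some light }\pi\text{ with at most }n\text{ coordinates has }\operatorname{Var}(\mu_w\mid\pi)\le12d^2.\tag{13}$$

*Light assignments leave many uncertain directions.* Suppose $n\le c_1M$ for a small constant $c_1\le1/2$. Fix a light $\pi$ with at most $n$ coordinates. Let $\Sigma$ be the conditional covariance of the unqueried labels, of which there are at least $M/2$. The covariance of their flips has the same eigenvalues.

Suppose at least $M/4$ of these eigenvalues are at most $p/64$. Let $\Pi$ project onto the corresponding eigenvectors of the flip covariance, and let $a$ be the conditional mean of the flips. By Markov's inequality, the event in Lemma 5 has probability at least $1/2$ under $P(\cdot\mid\pi)$. Its probability under $P^0(\cdot\mid\pi)$ is at most $4e^{-k/128}$. By (7), the divergence is at least
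$$k/256-2\log2>3k/1000,$$
contradicting lightness. Hence more than $M/4$ eigenvalues of $\Sigma$ exceed $p/64$.

*Choosing the multiplicities.* Draw $w$ uniformly. Apply Lemma 5 to $w-\mathbf 1$ on the unqueried coordinates, with Bernoulli parameter $1/2$, shift $a=-\mathbf 1$, and the projection onto the eigenvectors of $\Sigma$ with eigenvalue above $p/64$. Except with probability $4e^{-M/256}$, we obtain $w^\top\Sigma w>k/2^{14}$. The corpus has at most $2M$ items, so in that case
$$\operatorname{Var}(\mu_w\mid\pi)>\frac{k}{2^{16}M^2}\ge16d^2.$$

For small $c_1$, there are at most $(2e/c_1)^{c_1M}\le e^{M/512}$ partial assignments of at most $n$ coordinates. Since $4e^{-M/512}<1$, some $w$ satisfies the last display for all light assignments simultaneously. This contradicts (13).

Therefore $n>c_1M$, which gives $Q\ge c\Lambda(d)/\log^2(1/d)$. Combining this with (11) proves the lower bound in (6). ∎

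### D.4 Proof of Corollary 1

The upper bound is Theorem 1(b). For the lower bound, take $M$ points that are $p$-shattered for some $p\ge5\varepsilon$, with the prior $P$ of (12).

After at most $M/2$ queries, let $p_i$ be the posterior flip probabilities of the unqueried points. The chain rule and subadditivity of entropy give $\mathbb E\sum_i\operatorname{kl}(p_i,p)\le pM/1000$. If $\min\{p_i,1-p_i\}<p/2$, then $\operatorname{kl}(p_i,p)\ge p/8$. In expectation, at most $0.008M$ unqueried points have this property. The expected error is thus at least $(0.5-0.008)\,p/2>\varepsilon$. ∎

## APPENDIX E: PROOF OF COROLLARY 2

One point from each category can be shattered by varying the offsets, so $\mathrm{VC}(\mathcal H)\ge g$.

**Lower bound on $\kappa$.** Work in one category and in $[-1,1]^m$, which is equivalent after an affine rescaling. Choose distinct unit vectors $e_1,\dots,e_s\in\mathbb R^2$. For $a\le\lfloor m/2\rfloor$, let $x_{ab}$ equal $e_b$ in the $a$-th coordinate pair and zero elsewhere. Let $\beta$ equal $e_{b_a}$ in the $a$-th pair. Then $\beta^\top x_{ab}\ge1$ exactly when $b=b_a$, so these points form a constellation.

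**Upper bound on $\kappa$.** In a $(k,2g+1)$-constellation, each row contains two points with the same category and default label. Let $\phi_a\in\mathbb R^m$ be the difference of their continuous parts. Flipping one point or the other forces either strict sign of $\beta^\top\phi_a$, independently across rows. All $2^k$ strict sign patterns therefore occur. The $\phi_a$ must be linearly independent, so $k\le m$.

**Bound on $\Lambda$.** Suppose $M\ge1$ points are $p$-shattered. As $\beta$ varies, the signs of $\beta^\top(z_i-z_j)$ take at most $M^{2m}$ joint values, by the standard count of faces in a hyperplane arrangement.

For fixed signs, the patterns within a category of $n$ points form a chain of sets. At most $2t+1$ members of the chain lie at Hamming distance $t$ from the default, because their sizes are distinct. The chain therefore has product probability at most
$$(1-p)^n\min\Big\{n+1,\ \sum_{t\ge0}(2t+1)(2p)^t\Big\}\le e^{-pn}(M+1)^{Cp}.$$
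Here we use the first term of the minimum for $p\ge1/4$ and the second for $p<1/4$.

Multiplying over categories and summing over sign vectors gives
$$e^{-pM/1000}\le M^{2m}e^{-pM}(M+1)^{Cpg}.$$
Hence $M\le C(g+m/p)\log(M+1)$. By Lemma 4, this applies to $M=\lfloor\min\{S(p),p/d^2\}\rfloor$ whenever that number is positive. For this $M$ we have $1/p\le1/(Md^2)$ and $\log(M+1)\le2\log(1/d)$. Solving for $M$ and taking the supremum over $p$ yields
$$\Lambda(d)\le C\,(g+\sqrt m/d)\log(1/d).\qquad∎$$
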